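# BAGGING AND THE OVERFITTING OF UNIDENTIFIABLE MULTILAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

The likelihood ratio of a perceptron with redundant hidden units diverges because its tangent cone contains many almost uncorrelated directions. We ask whether the resulting overfitting survives when the maximum likelihood estimator (MLE) is averaged over bootstrap samples. For Gaussian regression with a scalar input and input weights bounded by $n^\gamma$, $0<\gamma<1$, we show that it does not. With two or more redundant units, the average of $B$ bootstrap fits has quadratic risk of exact order $(1+B^{-1}\log n)/n$, whereas the MLE has loss of order $(\log n)/n$. With one redundant unit, the bagged MLE is asymptotically as efficient as the MLE of the true model. The proofs combine a general inequality for two bootstrap samples with the construction of a localized orthonormal basis in the span of a few sigmoidal units.

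*Key words and phrases.* Bagging, likelihood ratio, unidentifiable model, multilayer neural networks, tangent cone.

## 1. Introduction

Suppose that a perceptron with $H$ hidden units is fitted to data generated by a network with $K<H$ units. The true parameter is then unidentifiable, and the likelihood ratio (LR) is not $O_p(1)$. Fukumizu (2003), extending an idea of Hartigan (1985), traced this to the tangent cone. The cone contains unit vectors tending to zero in probability, and hence arbitrarily many that are almost uncorrelated. For $H\ge K+2$ he proved a lower bound of order $\log n$, which Hagiwara, Kuno and Usui (2000) had found for least squares. The effect is tied to large input weights [Hagiwara and Fukumizu (2008)].

This property of the cone has a second consequence. The maximum of the noise over many almost uncorrelated unit vectors is large, but the average of those vectors is short. It is therefore natural to ask whether the overfitting cancels when the MLE is averaged over bootstrap samples, the procedure called bagging [Breiman (1996)]. The answer is not evident, since two bootstrap samples share much of their noise.

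Let the input weights be bounded by $A$, where $A\to\infty$ and $A\le n^\gamma$ with $\gamma<1$. The biases and output weights are unrestricted. Write $\varphi_0$ for the true function, $Q$ for the input law and $\bar\varphi_B$ for the average of $B$ bootstrap fits. For $H\ge K+2$ we prove that
$$
nE\|\bar\varphi_B-\varphi_0\|_{L^2(Q)}^2\asymp 1+\frac{\log A}{B}.
$$
Thus, for $A=n^\gamma$, the order of $\log n$ replicates is necessary and sufficient to restore the rate $1/n$. For $H=K+1$ and $B/\log A\to\infty$, the left side converges to $3K+1$, the dimension of the true model, although the scaled loss of the MLE diverges. We also show that the MLE itself is $\sqrt n$-consistent in $L^q$ for $1\le q<2$, however many units are redundant.

For smooth estimators, bagging affects only higher order terms [Friedman and Hall (2007)]. It changes the risk by constant factors for thresholding rules [Bühlmann and Yu (2002)] and in proportional asymptotics [Koriyama et al. (2024)]. Averaging can improve a rate when the subsamples are a vanishing fraction of the data [Banerjee, Durot and Sen (2019)]. The closest result known to us is that of Larsen (2023), who showed that a majority vote over logarithmically many bootstrap samples removes a logarithmic factor in noiseless classification. In our problem the logarithm comes from fitting noise.

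For redundant networks, Bayesian averaging is known to attain the rate $1/n$ [Watanabe (2001)]. For the bagged MLE, we know of no earlier bound better than the $(\log n)/n$ inherited from a single fit. The idea that the maximizer of a random field moves far when the noise is partly refreshed comes from the theory of chaos [Chatterjee (2014)]. We give a direct argument suited to the bootstrap.

## 2. Bagging of estimators with localized errors

### 2.1. Preliminaries

Let $Y_i=\varphi_0(X_i)+\varepsilon_i$, $1\le i\le n$, with $\varphi_0$ bounded. The $X_i$ are i.i.d. with law $Q$ on $[0,1]$, whose density is bounded away from $0$ and $\infty$. The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the inputs. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|\cdot\|_Q$ for the equivalent norm of $L^2(Q)$.

Fix $0<\gamma<1$ and a sequence $A=A_n\to\infty$ with $A\le n^\gamma$. Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $n$, $A$ or $B$.

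A *bootstrap weight* $w=(w_1,\dots,w_n)$ records the multiplicities in $n$ uniform draws with replacement from the sample. The original sample corresponds to $w=\mathbf 1$. Put
$$
\nu_w=\frac1n\sum_iw_i\delta_{X_i},\qquad Z_w(h)=\frac1{\sqrt n}\sum_iw_i\varepsilon_ih(X_i).
$$
The second definition is used for every $w\in\mathbb R^n$. The inner product of $L^2(\nu_w)$ is $\langle\cdot,\cdot\rangle_w$, and $E_*$ denotes expectation given the data. For a bootstrap weight, let $w_i^\circ=1_{\{w_i>0\}}$ and $\pi_w=n^{-1}\sum_iw_i^\circ$.

An *estimator* $\hat\varphi_w$ is a measurable function of $w$ and of the observations with $w_i>0$. To guard against degenerate bootstrap samples, we truncate its values to $[-n,n]$, and write $\Delta_w$ for the truncated estimator minus $\varphi_0$. The *bagged estimator* is the average of $B$ truncated fits,
$$
\bar\varphi_B=\varphi_0+\frac1B\sum_{b=1}^B\Delta_{w^b},
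$$
where $w^1,\dots,w^B$ are independent bootstrap weights. In either norm,
$$
E\|\bar\varphi_B-\varphi_0\|^2=\frac1BE\|\Delta_w\|^2+\Bigl(1-\frac1B\Bigr)E\|E_*\Delta_w\|^2. \tag{1}
$$

Divide $[0,1]$ into $\lceil n^{(1+\gamma)/2}\rceil$ equal cells and put $\kappa=(1-\gamma)/8$. Let $\mathcal E_w$ be the event on which the following hold for every cell $D$.

* (E1) $|\nu_w(D)/Q(D)-1|\le n^{-\kappa}$ and $n^{-1}\sum_{X_i\in D}(1+w_i^2)\le4Q(D)$. For a bootstrap weight, also $\pi_w\le3/4$.
* (E2) $n^{-1}\sum_{X_i\in D}\varepsilon_i^2\le2Q(D)$ and $\max_i|\varepsilon_i|\le\log n$.

We have $P(\mathcal E_w^c)=O(n^{-k})$ for every $k$. For $w=\mathbf 1$ and for independent Poisson(1) weights, this follows from Rosenthal's inequality and the Gaussian tail bound. Conditioning the Poisson weights on $\sum w_i=n$ multiplies probabilities by at most $C\sqrt n$.

### 2.2. Localized functions

Let $\mathcal D$ be the set of dyadic subintervals of $[0,1]$ of length at least $1/A$. For $I\in\mathcal D$, with midpoint $x_I$, define
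$$
\psi_I(x)=|I|^{-1/2}\bigl(1+\operatorname{dist}(x,I)/|I|\bigr)^{-2}.
$$
The norms $\|\psi_I\|$ are bounded above and below, while $\psi_I\to0$ in probability as $|I|\to0$. Domination by $\psi_I$ is thus a quantitative form of Fukumizu's condition. For $|J|\le|I|$, elementary estimates give
$$
\int\psi_I\psi_J\le C|J|^{1/2}\psi_I(x_J),\qquad |J|^{1/2}\psi_I(x_J)\,\psi_J(x)\le C\psi_I(x). \tag{2}
$$
Each $\psi_I$ varies by a factor of at most $4$ on an interval of length $1/A$. Hence integrals of products of these functions against the empirical measures in (E1) and (E2) are at most constant multiples of their Lebesgue integrals.

Join each interval of $\mathcal D$ to its parent, its children and the adjacent intervals of equal length. Let $d$ be the graph distance. At most $5^r$ intervals lie at distance $r$ from a given one. For $|J|\le|I|$, passing through ancestors gives
$$
d(I,J)\le\log_2(|I|/|J|)+2\log_2\bigl(1+\operatorname{dist}(x_J,I)/|I|\bigr)+C.
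$$
Therefore (2) implies
$$
\int\psi_I\psi_J\le C\,2^{-d(I,J)/2}. \tag{3}
$$

Fix a VC-subgraph class $\mathcal F\subset C[0,1]$ that is closed under scalar multiplication, and put
$$
\|Z\|_I=\sup\{|Z(h)|:h\in\mathcal F,\ |h|\le\psi_I\},\qquad Z^*=\max_{I\in\mathcal D}\|Z_w\|_I .
$$
By Lemma 1(a) in the Appendix and a union bound, for all $k,\alpha>0$,
$$
E[(Z^*)^k;\mathcal E_w]\le C_k(\log A)^{k/2},\qquad \max_{I\in\mathcal D}|I|^\alpha\|Z_w\|_I=O_p(1). \tag{4}
$$

### 2.3. Risk of the bagged estimator

The following condition lets an estimator choose, by any rule, a bounded number of places at which to fit the noise.

**CONDITION ON LOCALIZATION (LC).** For a fixed $m$, there are intervals $I_1,\dots,I_m\in\mathcal D$, determined by $w$ and the observations with $w_i>0$, and a random function $r_w$, such that on $\mathcal E_w$,
$$
\sqrt n\,|\hat\varphi_w-\varphi_0|\le C\sum_{k=1}^m\|Z_w\|_{I_k}\psi_{I_k}+|r_w|,
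$$
and $E[\|r_w\|^2;\mathcal E_w]\le C$.

**THEOREM 1.** *Under* LC, *for all $B\ge1$,*
$$
nE\|\bar\varphi_B-\varphi_0\|^2\le C\Bigl(1+\frac{\log A}{B}\Bigr).
$$

**REMARK.** Some condition of this kind is needed. Take $\varphi_0=0$ and the model $\{\beta(1+|I|^{-1/2}1_I)\}$, where $\beta\ge0$ and $I$ ranges over the shortest intervals of $\mathcal D$. The fitted $\beta$ has order $\sqrt{(\log A)/n}$, and each fit is at least its $\beta$ everywhere. Averaging cannot reduce this order.

**PROOF OF THEOREM 1.** Let $w'$ be an independent bootstrap weight, and mark its associated objects by primes. For a random function $F_w$, define
$$
[\![F]\!]^2=E\bigl\|E_*|F_w|\bigr\|^2=E\int|F_wF_{w'}|\le E\|F_w\|^2 .
$$
The functional $[\![\cdot]\!]$ is monotone in $|F|$ and satisfies the triangle inequality. Put $S_w=1_{\mathcal E_w}\sum_k\|Z_w\|_{I_k}\psi_{I_k}$. Then
$$
\sqrt n|\Delta_w|\le CS_w+|r_w|1_{\mathcal E_w}+2n^{3/2}1_{\mathcal E_w^c},
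$$
and $E\|S_w\|^2\le C\log A$ by (4). In view of (1), it suffices to prove $[\![S]\!]\le C$.

We express the second bootstrap sample through the first:
$$
Z_{w'}=Z_{w^\circ}+Z_{\mathbf 1-w^\circ}+Z_{w'-\mathbf 1},\qquad
Z_{w'^\circ}=\pi_{w'}\bigl(Z_{w^\circ}+Z_{\mathbf 1-w^\circ}\bigr)+Z_{w'^\circ-\pi_{w'}\mathbf 1}.
$$
Define
$$
\mu(J)=\max\{\|Z_{w^\circ}\|_J,\tfrac12\|Z_w\|_J\},
$$
$$
N_J=\|Z_{\mathbf 1-w^\circ}\|_J+\|Z_{w'-\mathbf 1}\|_J+\|Z_{w'^\circ-\pi_{w'}\mathbf 1}\|_J .
$$
On $\mathcal E_w\cap\mathcal E_{w'}$, where we work from now on, these identities give $\mu'(J)\le\frac34\mu(J)+N_J$. For a constant $\Lambda$ to be chosen, put
$$
M(I)=\max_J\{\mu(J)-\Lambda d(I,J)\},\qquad N(I)=\max_J\{N_J-\tfrac14\Lambda d(I,J)\}.
$$
Then $M$ is $\Lambda$-Lipschitz for $d$, $\|Z_w\|_I\le2M(I)$, and
$$
M'(I)\le\tfrac34M(I)+N(I). \tag{5}
$$

We next bound $N(I_k)$. For the first term of $N_J$, condition on the inputs, on $w$ and on the $\varepsilon_i$ with $w_i>0$. For the other two terms, condition on $w$ and all the data. In both cases $I_k$ is fixed. Lemma 1 therefore gives, for a sufficiently large constant $\Lambda$,
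$$
P\bigl(N(I_k)>t,\ \mathcal E_w\bigr)\le\sum_{r\ge0}5^rCe^{-c(t+\Lambda r/4)}\le Ce^{-ct}.
$$

Let $I=I_k$ and $I'=I'_l$. If $M(I)\le M'(I')$, then (5) yields
$$
M'(I')\le M'(I)+\Lambda d(I,I')\le\tfrac34M'(I')+N(I)+\Lambda d(I,I').
$$
Both $M(I)$ and $M'(I')$ are then at most $4N(I)+4\Lambda d(I,I')$. In the opposite case, exchange the roles of $w$ and $w'$. Thus there is a random variable $V\ge0$, with bounded moments of every order, such that
$$
\|Z_w\|_{I_k}+\|Z_{w'}\|_{I'_l}\le C\{V+d(I_k,I'_l)\}\qquad\text{for all }k,l. \tag{6}
$$
In words, the two fits can both capture large noise only at distant intervals. By (3),
$$
\int S_wS_{w'}\le C\sum_{k,l}\{V+d(I_k,I'_l)\}^2\,2^{-d(I_k,I'_l)/2}\le C(1+V^2). \tag{7}
$$
Taking expectations completes the proof. $\square$

## 3. Bagging of multilayer perceptrons

### 3.1. Localized bases for sigmoidal units

Let $\sigma(t)=1/(1+e^{-t})$ and
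$$
\mathcal M_H(A)=\Bigl\{b_0+\sum_{j=1}^Hb_j\sigma(a_jx+c_j):|a_j|\le A,\ b_j,c_j\in\mathbb R\Bigr\}.
$$
We call $|a_j|$ the *slope* of the $j$th unit, and write $\mathcal M_H$ when the slopes are unrestricted. Since $\tanh t=2\sigma(2t)-1$, this is the usual tanh model. We take $\mathcal F=\mathcal M_{2H}$, which is VC-subgraph [Karpinski and Macintyre (1997)].

Output weights may be arbitrarily large and may nearly cancel. The next theorem shows that a network nevertheless cannot tie different scales together, as the model in the preceding remark does.

**THEOREM 2.** *Let $W$ be spanned by $1$ and at most $m$ units with slopes in $[1,A]$. Let $\nu$ be a measure on $[0,1]$ such that $C_1^{-1}\|h\|\le\|h\|_{L^2(\nu)}\le C_1\|h\|$ for $h\in W$, and $\nu(J)\le C_1|J|$ for all intervals with $|J|\ge1/A$. Then $W$ has an orthonormal basis $(e_k)$ in $L^2(\nu)$ with*
$$
|e_k|\le C\psi_{I_k},\qquad I_k\in\mathcal D,
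$$
*where $C$ depends only on $m$ and $C_1$.*

**PROOF.** It suffices to show that every sequence of triples $(W,\nu,A)$ has a subsequence along which a single constant works. We suppress the index and pass to subsequences freely, separating scales as in concentration-compactness arguments.

Using $\sigma(-t)=1-\sigma(t)$, write the units as $\sigma_j(x)=\sigma((x-t_j)/s_j)$ with $1/A\le s_j\le1$, $1\le j\le m$. Let $\tau_j$ be the point of $[0,1]$ nearest to $t_j$. Add two *endpoint* indices:
$$
\sigma_0=1,\quad(\tau_0,s_0)=(0,0);\qquad\sigma_{m+1}=0,\quad(\tau_{m+1},s_{m+1})=(1,0).
$$
For a set $S$ of indices, let $W(S)=\{\sum_{j\in S}b_j\sigma_j:\sum_{j\in S} b_j=0\}$. Then $W=W(\{0,\dots,m+1\})$.

(a) *Grouping.* Start with $S=\{0,\dots,m+1\}$. Choose distinct $i,j\in S$ minimizing
$$
\rho=|\tau_i-\tau_j|+s_i+s_j,
$$
and put $t=\tau_i$. We may assume that the pair is fixed along the sequence, and that $\rho$, $(\tau_l-t)/\rho$ and $s_l/\rho$ have limits in $[-\infty,\infty]$. Let $G$ consist of the $l\in S$ for which the last two limits are finite. It contains $i$ and $j$.

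If $\lim\rho>0$, then $G=S$ and we stop. Otherwise $G$ contains at most one endpoint. Delete from $S$ all members of $G$ but one, retaining the endpoint if there is one, and repeat. Since $W(S_{\rm old})=W(G)+W(S_{\rm new})$, the procedure ends with $W=\sum_GW(G)$.

Both endpoints always remain in $S$. The successive values of $\rho$ are nondecreasing and lie in $[1/A,1]$. Attach to $G$ an interval $I_G\in\mathcal D$ containing $t$, with $\rho\le|I_G|<2\rho$.

For different groups, $\int\psi_{I_G}\psi_{I_{G'}}\to0$. Otherwise (2) would give $\rho'\asymp\rho$ and $|t'-t|=O(\rho)$ along a subsequence. Both members of the pair defining the later group would then have belonged to the earlier one, of which only one member was retained.

(b) *A single group.* We show that $|h|\le C\|h\|\psi_{I_G}$ for $h\in W(G)$. Use the coordinate $y=(x-t)/\rho$. The domain becomes an interval $\Omega\ni0$ of length at least $1$.

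Call a unit of $G$, other than an endpoint, *sharp* if $s_j/\rho\to0$. By the minimality of $\rho$, the limits of the rescaled centers of the sharp units are at distance at least $1$ from each other and from the ends of $\Omega$. The rescaled slopes of the other units stay in a compact subset of $(0,\infty)$.

Choose $y_0$ so that all rescaled $\tau_j$, $j\in G$, lie in $[-y_0,y_0]$, and put $J=\Omega\cap[-y_0-1,y_0+1]$. Write
$$
h=h_0+\sum_{j\text{ sharp}}b_j\sigma_j,\qquad \beta=\sup_J|h_0|+\sum_{j\text{ sharp}}|b_j|.
$$
We claim that $\beta\le C\|h\|_{L^2(J,dy)}$ eventually. If not, take a subsequence with $\beta=1$ and $\|h\|_{L^2(J,dy)}\to0$. By Lemma 2(a), the functions $h_0$ are uniformly Lipschitz on $J$. In the limit, a continuous function plus a combination of steps at distinct interior points vanishes almost everywhere. Both parts must vanish, contradicting $\beta=1$.

On $J$ we have $|h|\le\beta$. Suppose that $\Omega$ extends beyond $y_0+1$. Then $m+1\notin G$, and every unit in $G$ has $\tau_j<1$, hence $t_j\le\tau_j$. Since the coefficients sum to zero,
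$$
h=-\sum_{j\in G\setminus\{0\}}b_j(1-\sigma_j).
$$
The part of this sum that is not sharp is bounded by $2\beta$ on $[y_0,y_0+1]$. By Lemma 2(b), it is at most $C\beta e^{-cy}$ in absolute value for $y\ge y_0$. Each sharp term obeys the same bound. The left side of $\Omega$ is treated symmetrically. Hence $|h|\le C\beta e^{-c|y|}$ on $\Omega$, and $\beta\le C\rho^{-1/2}\|h\|$ gives the assertion.

(c) *Orthogonalization.* Choose a $\nu$-orthonormal basis of each $W(G)$, and list all these functions as $f_1,f_2,\dots$ in the order of the groups. By (b), $|f_k|\le C\psi_{I_k}$ with $|I_k|$ nondecreasing. By (a), their Gram matrix tends to the identity. In the Gram–Schmidt procedure, therefore,
$$
e_k=(1+o(1))\Bigl(f_k-\sum_{l<k}\langle f_k,e_l\rangle_{L^2(\nu)}\,e_l\Bigr).
$$
Induction and (2) bound each term by $C\psi_{I_k}$. $\square$

### 3.2. The error of the MLE

Let $\varphi_0$ be a network whose smallest representation has $K\le H$ units. Such a representation is *irreducible*: its input and output weights are nonzero, and no two pairs $(a_j,c_j)$ agree up to sign.

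We use the following theorem of Bioli, Gonnella, Marcati and Pichi (2026). *If networks with $K$ units converge in $L^2(0,1)$ to an irreducible network with $K$ units, then their parameters are bounded.* It implies, for $K\ge1$,
$$
\inf_{\varphi\in\mathcal M_{K-1}}\|\varphi-\varphi_0\|>0. \tag{8}
$$
Indeed, an approximating sequence could otherwise be supplemented by a unit with output weight zero and diverging slope.

The weighted log likelihood ratio is
$$
L_w(\varphi)=\sqrt nZ_w(\varphi-\varphi_0)-\frac n2\|\varphi-\varphi_0\|_w^2 .
$$
Its supremum over $\mathcal M_H(A)$, written $\sup L_w$, need not be attained. By the MLE we mean any estimator $\hat\varphi_w\in\mathcal M_H(A)$, given by measurable parameters, with $L_w(\hat\varphi_w)\ge\sup L_w-1/n$.

**THEOREM 3.** *Let $w$ be $\mathbf 1$ or a bootstrap weight.*

(i) *The MLE satisfies* LC.

(ii) *For $1\le q<2$, $\|\hat\varphi_w-\varphi_0\|_{L^q}=O_p(n^{-1/2})$.*

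(iii) *We have $n\|\hat\varphi_w-\varphi_0\|_Q^2=2\sup L_w+O_p(1)$. With probability tending to one, this is at least $c\log\log A$ if $H\ge K+1$, and at least $c\log A$ if $H\ge K+2$.*

**REMARK.** The lower bounds on $\sup L_w$ follow the method of Hartigan and Fukumizu. They show that the bound on the slopes does not itself remove the overfitting.

**PROOF OF THEOREM 3.** We work on $\mathcal E_w$. For $h\in\mathcal M_{2H}(A)$, Lemma 2(a), applied on $\lceil A\rceil$ equal subintervals, gives $\|h'\|\le CA\|h\|$ and $\|h\|_\infty\le C\sqrt A\|h\|$. Approximating $h$ by a constant on each cell and using (E1), we obtain
$$
\bigl|\|h\|_w-\|h\|_Q\bigr|+|\nu_wh-Qh|\le Cn^{-\kappa}\|h\|. \tag{9}
$$
Also, $L_w(\hat\varphi_w)\ge-1/n$ and (E2) imply $\|\hat\varphi_w-\varphi_0\|_w\le2\log n+1$. Hence truncation is inactive on $\mathcal E_w$.

Let $R_0\ge1$ bound the true slopes, and define $R_{i+1}=R'(R_i)$ by Lemma 3 with $m=2H$. One of the intervals $(R_i,R_{i+1}]$, $0\le i\le H$, contains no fitted slope. Take the first such interval. Call a fitted unit *flat* if its slope is at most $R_i$, and *steep* otherwise.

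Let $W$ be spanned by $1$ and the steep units. By (9), Theorem 2 provides a $\nu_w$-orthonormal basis $(e_k)$ and intervals $I_k$. We select them by a fixed rule and number them so that $|Z_w(e_1)|$ is largest. Define
$$
\Pi f=\sum_k\langle f,e_k\rangle_we_k,\qquad \xi=\sum_kZ_w(e_k)e_k .
$$
The bounds on $e_k$ give $\|\Pi f\|_\infty\le C\|f\|_\infty$ and $|\xi|\le C\sum_k\|Z_w\|_{I_k}\psi_{I_k}$.

Let $u$ be the sum of the flat terms of $\hat\varphi_w$ minus $\varphi_0$, centered so that $\int u=0$. Put $v=u-\Pi u\in\mathcal M_{2H}(A)$. By Lemma 3 and (9),
$$
\|v\|_\infty\le C\|u\|_\infty\le C\|v\|_w . \tag{10}
$$
We can write $\sqrt n(\hat\varphi_w-\varphi_0)=\xi+\eta+\sqrt nv$ with $\eta\in W$. Orthogonality gives
$$
L_w(\hat\varphi_w)=\tfrac12\|\xi\|_w^2-\tfrac12\|\eta\|_w^2+\sqrt nZ_w(v)-\tfrac n2\|v\|_w^2 . \tag{11}
$$
Removing $\eta$ does not leave the model, so $\|\eta\|_w^2\le2/n$.

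Put $\lambda=\sqrt n\|v\|_w$. Since $\psi_{[0,1]}=1$, (10) gives $\sqrt n|Z_w(v)|\le C\lambda\|Z_w\|_{[0,1]}$. There are two cases.

If at least $K$ units are flat, then $\varphi_0+\xi/\sqrt n$ belongs to the model. Comparing it with $\hat\varphi_w$ in (11) yields $\lambda\le C(1+\|Z_w\|_{[0,1]})$.

If fewer than $K$ units are flat, then (8) and (10) give $\lambda\ge c\sqrt n$. On the other hand, (11) and $L_w(\hat\varphi_w)\ge-1/n$ give $\lambda\le C(1+Z^*)$. Hence $\lambda\le C\lambda^2/\sqrt n\le C(1+Z^*)^2/\sqrt n$.

By Lemma 1 and (4), it follows that, with $r_w=\eta+\sqrt nv$,
$$
\sqrt n(\hat\varphi_w-\varphi_0)=\xi+r_w,\qquad E[\lambda^k+\|r_w\|^k;\mathcal E_w]\le C_k\quad\text{for all }k. \tag{12}
$$
This proves (i). Assertion (ii) follows from (4), because $\|\psi_I\|_{L^q}\le C|I|^{1/q-1/2}$.

By (11), (12) and orthogonality, both $2\sup L_w$ and $n\|\hat\varphi_w-\varphi_0\|_w^2$ equal $\|\xi\|_w^2+O_p(1)$. They are $O_p(\log A)$, so (9) gives the identity in (iii).

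For the lower bounds, consider
$$
h_J(x)=\sigma(-x/|J|)\qquad(J\in\mathcal D,\ 0\in J)
$$
if one redundant unit is available, and
$$
h_J(x)=\sigma\Bigl(\frac{x-x_J}{|J|}+1\Bigr)-\sigma\Bigl(\frac{x-x_J}{|J|}-1\Bigr)\qquad(J\in\mathcal D)
$$
if two are. Rescale these functions so that $\|h_J\|_w=1$. Then $|h_J|\le C\psi_J$ and $\sup L_w\ge\frac12\max_JZ_w(h_J)^2$.

By (3) and the bounded degree of the graph, a fixed proportion of the $h_J$ have pairwise inner products at most $1/2$. Their number $N$ is at least $c\log A$ in the first case and $cA$ in the second. Given the inputs and $w$, the corresponding $Z_w(h_J)$ are Gaussian with bounded variances. Their mutual $L^2$ distances are at least $1$, since $w_i^2\ge w_i$. Sudakov's inequality and Gaussian concentration show that their maximum exceeds $c\sqrt{\log N}$ with probability tending to one. $\square$

### 3.3. Asymptotic order of the risk after bagging

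**THEOREM 4.** *For every $H\ge K$ and $B\ge1$, the bagged MLE satisfies*
$$
nE\|\bar\varphi_B-\varphi_0\|_Q^2\le C\Bigl(1+\frac{\log A}B\Bigr).
$$
*If $H\ge K+2$, the reverse inequality holds with a positive constant $c$ in place of $C$.*

**PROOF.** The upper bound follows from Theorems 1 and 3(i).

By (1) and Jensen's inequality, the risk is at least each of $B^{-1}E\|\Delta_w\|_Q^2$ and $E\|E_*\Delta_w\|_Q^2$. Theorem 3(iii) bounds the first below by $c(\log A)/(nB)$.

For the second, note that $1\in W$, so $\nu_w(\sqrt n\Delta_w)=Z_w(1)+\nu_w\eta$ on $\mathcal E_w$. By (9) and $nE\|\Delta_w\|^2\le C\log A$, we get $Q(\sqrt n\Delta_w)-Z_w(1)\to0$ in mean square. Since $E_*Z_w(1)=Z_{\mathbf 1}(1)$ is standard normal, $nE\|E_*\Delta_w\|_Q^2\ge1-o(1)$. $\square$

For one redundant unit we can identify the limit. Let $T$ be the span of the derivatives of the true network with respect to its $3K+1$ parameters. These derivatives are linearly independent [Fukumizu (1996)]. Let $(g_l)$ be an orthonormal basis of $T$ in $L^2(Q)$, and put
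$$
\zeta_w=\sum_{l=1}^{3K+1}Z_w(g_l)g_l .
$$
Thus $\zeta_{\mathbf 1}/\sqrt n$ is the leading error term of an efficient estimator in the model with $K$ units.

**THEOREM 5.** *If $H=K+1$ and $B/\log A\to\infty$, then*
$$
E\|\sqrt n(\bar\varphi_B-\varphi_0)-\zeta_{\mathbf 1}\|_Q^2\to0 .
$$
*In particular, $nE\|\bar\varphi_B-\varphi_0\|_Q^2\to3K+1$.*

**PROOF.** We keep the notation of the proof of Theorem 3. Limits of random quantities are in probability under the joint law of the data and the weights.

(a) *The redundant unit.* By Theorem 3(iii), $\|\xi\|_w\to\infty$, whereas $\lambda=O_p(1)$. With probability tending to one, there are therefore $K$ flat units and one steep unit, and $\dim W=2$. Moreover $\|Z_w\|_{I_1}\to\infty$. By (4) with $\alpha=1/4$, we have $|I_1|\to0$ and $|I_1|^{1/2}Z_w(e_1)\to0$.

For bounded $f$, $|\langle f,e_1\rangle_w|\le C|I_1|^{1/2}\|f\|_\infty$. Up to sign, $e_2$ is the normalization of $1-\langle1,e_1\rangle_we_1$. Consequently, for every random $f$ with $\|f\|_\infty=O_p(1)$,
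$$
\|\Pi f-\nu_wf\|\to0,\qquad Z_w(\Pi f-\nu_wf)\to0,\qquad\|Z_w(e_2)e_2-Z_w(1)\|\to0 . \tag{13}
$$

(b) *The other units.* Add a constant to the flat terms to obtain $\tilde\varphi\in\mathcal M_K$ such that $\tilde f=\sqrt n(\tilde\varphi-\varphi_0)$ has $\nu_w\tilde f=Z_w(1)$. By (10), $\|\tilde f\|_\infty=O_p(1)$. Since $\sqrt nv=\tilde f-\Pi\tilde f$, (13) gives
$$
\|Z_w(e_2)e_2+r_w-\tilde f\|\to0. \tag{14}
$$

Write $\ell(f)=Z_w(f)-\frac12\|f\|_w^2$. Let $\varphi\in\mathcal M_K(A)$ be random, with $f=\sqrt n(\varphi-\varphi_0)$ satisfying $\|f\|_\infty=O_p(1)$. The set $\varphi+W$ lies in the model, and the maximum of $L_w$ over it is $\frac12\|\xi\|_w^2+\ell(f-\Pi f)$. By (11) and (13),
$$
\ell(\tilde f-\nu_w\tilde f)\ge\ell(f-\nu_wf)-o_p(1).
$$
Now $\ell(f)=\ell(f-\nu_wf)+\ell(\nu_wf)$, and the constant $\nu_w\tilde f$ maximizes $\ell$ among constants. Hence
$$
\ell(\tilde f)\ge\ell(f)-o_p(1). \tag{15}
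$$

The parameter of an irreducible network is unique up to permutations and sign changes [Sussmann (1992)]. Together with the boundedness theorem quoted above, this shows that the parameter of $\tilde\varphi$, suitably labelled, converges to the true one. By the linear independence of the derivatives, its error is $O_p(n^{-1/2})$.

A second order Taylor expansion now gives $g\in T$ with $\|\tilde f-g\|\to0$ and
$$
\ell(\tilde f)=\tfrac12\|\zeta_w\|_Q^2-\tfrac12\|g-\zeta_w\|_Q^2+o_p(1).
$$
In (15), choose $\varphi$ so that the linear term of $f$ is $\zeta_w$. It follows that $\|\tilde f-\zeta_w\|\to0$.

(c) *Averaging.* When $\dim W=2$, we have $1=\sum_k\langle1,e_k\rangle_w^2\le C(|I_1|+|I_2|)$. So for a small $c>0$, the event
$$
\mathcal G_w=\mathcal E_w\cap\{\dim W=2,\ |I_2|\ge c\}
$$
has probability tending to one. On it, $Z_w(e_2)$ has bounded moments by Lemma 1. From (12), (14) and the conclusion of (b),
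$$
|\sqrt n\Delta_w-\zeta_w|\le C\,1_{\mathcal E_w}\|Z_w\|_{I_1}\psi_{I_1}+CS_w1_{\mathcal G_w^c}+\tilde r_w, \tag{16}
$$
where $\|\tilde r_w\|$ tends to zero in probability and has bounded fourth moment. Thus $[\![\tilde r]\!]\to0$. By (7),
$$
[\![S1_{\mathcal G^c}]\!]^2\le CE[1+V^2;\mathcal G_w^c]\to0 .
$$
Since $\|Z_w\|_{I_1}\to\infty$, inequality (6) forces $d(I_1,I_1')\to\infty$. The term $k=l=1$ in (7) therefore tends to zero in probability. It is bounded by $C(1+V^2)$, so it also tends to zero in mean.

All three terms in (16) are thus negligible in $[\![\cdot]\!]$. As $E_*\zeta_w=\zeta_{\mathbf 1}$, we obtain $E\|\sqrt nE_*\Delta_w-\zeta_{\mathbf 1}\|^2\to0$. Replacing $E_*$ by an average of $B$ replicates adds at most $C(\log A)/B$. Finally, $E\|\zeta_{\mathbf 1}\|_Q^2=3K+1$. $\square$

## 4. Conclusion

The directions that make the LR of a redundant perceptron diverge are localized, and two bootstrap samples rarely fit large noise in the same place. Ordinary bagging therefore restores the rate $1/n$ without a penalty or an estimate of $K$. A single redundant unit then has no first order cost.

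The results concern a fixed true function, and the constants depend on it. We have assumed a scalar input with bounded support, Gaussian noise and slopes of at most $n^\gamma$. Unrestricted slopes, which allow a network to isolate single observations, are not covered.

## APPENDIX

**Lemmas used in the proofs.**

**LEMMA 1.** *The following hold uniformly in $I\in\mathcal D$ and $t>0$.*

(a) *On* (E1), *given the inputs and $w$, the probability that $\|Z_w\|_I>t$ is at most $Ce^{-ct^2}$. The same holds for $\|Z_{\mathbf 1-w^\circ}\|_I$, given in addition the $\varepsilon_i$ with $w_i>0$.*

(b) *On* (E2), *given the data, a bootstrap weight satisfies $\|Z_{w-\mathbf 1}\|_I+\|Z_{w^\circ-\pi_w\mathbf 1}\|_I>t$ with probability at most $Ce^{-ct}$.*

**PROOF.** For every finite measure $\nu$, the class $\{h\in\mathcal F:|h|\le\psi_I\}$ can be covered by $C\delta^{-C}$ balls in $L^2(\nu)$ of radius $\delta\|\psi_I\|_{L^2(\nu)}$, $0<\delta<1$ [van der Vaart and Wellner (1996), Theorem 2.6.7].

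In (a), the processes are conditionally Gaussian. Their covariances are the inner products for $n^{-1}\sum w_i^2\delta_{X_i}$ and $n^{-1}\sum(1-w_i^\circ)\delta_{X_i}$, respectively. By (E1), $\psi_I$ has bounded norm for both measures. Dudley's bound and Gaussian concentration prove (a).

In (b), $Z_{w-\mathbf 1}$ is the empirical process of $n$ independent draws from the pairs $(X_i,\varepsilon_i)$, indexed by the functions $\varepsilon h(x)$. By (E2), the envelope $|\varepsilon|\psi_I$ has bounded second moment. Hence $E_*\|Z_{w-\mathbf 1}\|_I\le C$ [van der Vaart and Wellner (1996), Theorem 2.14.1]. Each centered summand has norm at most $2\sqrt{A/n}\log n\le1$.

For a sum of independent centered random vectors, the exponential Orlicz norm is at most a constant times the expected norm of the sum plus the Orlicz norm of the largest summand [Ledoux and Talagrand (1991), Theorem 6.21]. Thus $E_*\exp(c\|Z_{w-\mathbf 1}\|_I)\le C$.

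Given $\pi_w$, the process $Z_{w^\circ-\pi_w\mathbf 1}$ is a sum of $n\pi_w$ of the same centered vectors, drawn without replacement. The expectation of a convex function of such a sum does not decrease if the draws are made with replacement [Hoeffding's comparison; van der Vaart and Wellner (1996), Proposition A.1.9]. By Jensen's inequality, it does not decrease when their number is then raised to $n$. The same exponential bound follows. $\square$

**LEMMA 2.** *Fix $m$ and $R\ge1$. The following hold with constants depending only on $m$ and $R$.*

(a) *If $h\in\mathcal M_m(R)$, then $\sup_{[0,1]}(|h|+|h'|)\le C\|h\|$.*

(b) *If $h(y)=\sum_{j\le m}b_j\sigma(-a_j(y-t_j))$ with $1/R\le a_j\le R$ and $t_j\le0$, then $|h(y)|\le Ce^{-cy}\sup_{[0,1]}|h|$ for $y\ge0$.*

**PROOF.** Let $\ell_j$ be the affine argument of the $j$th unit. Write $h=P/D$ with $D=\prod_j(1+e^{\ell_j})$. Then $|D'/D|\le mR$. The numerator is a combination of $N\le2^m$ exponentials $e^{\lambda_ly}$, whose exponents are subset sums of the derivatives $\ell_j'$. It therefore solves
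$$
\prod_{l=1}^N\Bigl(\frac d{dy}-\lambda_l\Bigr)P=0,\qquad|\lambda_l|\le mR .
$$
Solutions depend continuously on the $\lambda_l$ and on the initial data $(P(0),\dots,P^{(N-1)}(0))$. Nonzero initial data give $\|P\|>0$. By compactness and homogeneity, the initial data and $\sup_{[0,1]}(|P|+|P'|)$ are bounded by $C\|P\|$. Since $D$ varies by a bounded factor on $[0,1]$, (a) follows.

In (b), $1\le D\le2^m$ for $y\ge0$. The empty subset does not occur in $P$, so every $\lambda_l\le-1/R$. Solving the $N$ first order equations successively gives $|P(y)|\le C(1+y)^Ne^{-y/R}\|P\|$. $\square$

**LEMMA 3.** *For every $m$ and $R\ge1$, there are $R'=R'(R)>R$ and $c>0$ with the following property. If $u\in\mathcal M_m(R)$ has $\int u=0$, and $g$ is a linear combination of $1$ and at most $m$ units with slopes at least $R'$, then $\|u-g\|\ge c\|u\|_\infty$.*

**PROOF.** Otherwise there are sequences with $\|u\|_\infty=1$, $\|u-g\|\to0$ and all slopes of $g$ tending to infinity. By Lemma 2(a), a subsequence of the $u$ converges uniformly to a continuous, nonconstant function.

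Decompose $g=\sum_Gg_G$ as in the proof of Theorem 2, with $\nu$ the Lebesgue measure and $A$ an upper bound for the slopes of $g$. The spaces $W(G)$ are asymptotically orthogonal, so the norms $\|g_G\|$ are bounded. By part (b) of that proof, the terms with $\rho\to0$ tend to zero in $L^1$.

In the last group all units are sharp, and part (b) bounds their coefficients and the constant term. Along a subsequence, this term converges to a step function with finitely many jumps. Such a function cannot agree almost everywhere with a continuous, nonconstant function. $\square$
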